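# An Exact Condition for the Oracle Limit of Semiparametric Forecast Quantiles under Locally Accurate In-Sample Fits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A forecast interval for $Y_{t+h}$ given $X_t\in\mathbb R^d$ can be formed by adding kernel quantiles of the fitted errors to a point forecast. Wu (2012) showed that, for a smooth parametric forecast estimated at rate $\sqrt T$, the resulting quantile has the same normal limit as when the parameter is known. This paper allows the point forecast to be an arbitrary function of the same sample. The data are stationary and absolutely regular with coefficients $O(j^{-a})$, $a>2$, and satisfy smoothness and bounded-density conditions. The kernel has exponential tails, and the bandwidth satisfies $n=Tb^d\to\infty$ and $nb^4=O(1)$. (1) No convergence rate is needed if the first two derivatives of the fitting error vanish in the limit near the forecast point. (2) Suppose that the fitting errors in a model oscillate locally by $o(n^{-1/4})$, with a logarithmic margin for kernels of unbounded support. Under one further density bound, not needed for $d\ge4$, the limit holds for every fit if and only if an explicit drift is $o(n^{-1/2})$ and a Poisson complexity of the model vanishes. When the complexity is bounded, it determines the exact worst-case overfitting bias. (3) For the usual compactly supported kernels, this gives sharp thresholds for model size and smoothness. At the optimal bandwidth the critical Hölder exponent is $2d/(d+2)$.

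**KEY WORDS** interval forecasting; quantiles; overfitting; absolute regularity; Poisson approximation

## INTRODUCTION

Suppose that a point forecast of $Y_{t+h}$ has been fitted to $T$ observations, and that an interval is wanted at $X_t=x$. The method of Wu (2012) applies the adjusted Nadaraya–Watson (ANW) estimator of Hall et al. (1999) and Cai (2002) to the in-sample errors, and adds the estimated error quantiles to the point forecast. His Theorem 1 says that estimating the point forecast leaves the normal limit of these quantiles unchanged, even under misspecification. I call this the oracle limit. The theorem requires a fixed number of parameters, differentiability in them, and a $\sqrt T$-consistent estimator. It therefore excludes sieves, trees and neural networks, where reuse of the sample is most likely to cause trouble.

Existing work relaxes these requirements in three ways.

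The first is to study particular estimators. For independent data, Kiwitt and Neumeyer (2012) and Veraverbeke et al. (2014) analyze kernel estimators of a conditional distribution based on residuals from specified regression fits. Mammen (1996) and Chen and Lockhart (2001) treat unconditional residual distributions in linear models of growing dimension.

The second is to place the fit in a Donsker class. For the unconditional error distribution this leads to Hölder exponents above $d$ (Akritas and Van Keilegom, 2001; Neumeyer and Van Keilegom, 2010).

The third is to avoid in-sample errors. Lee et al. (2025) combine the ANW estimator with a pretrained forecast. He and Yang (2026) obtain finite-sample bounds from the out-of-sample errors of rolling forecasts.

To my knowledge, none of this work characterizes the models for which in-sample errors can safely be used in a kernel forecast quantile. I give such a characterization, under Wu's mixing rate and the regularity conditions stated below. Write $n=Tb^d$ for the local sample size.

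Theorem 1 shows that a fit whose error converges to zero together with two derivatives needs no rate and no parametric form. The main result, Theorem 2, covers every model whose fitting errors oscillate by $o(n^{-1/4})$ over the kernel window. It needs an additional bound on joint densities when $d\le3$, and a logarithmic margin for kernels of unbounded support. It gives a necessary and sufficient condition for the oracle limit to hold for all fits. The condition involves only the fitting errors, the kernel and the bandwidth, and it is necessary for *each* admissible process. Theorem 3 evaluates it for three families of models.

The main device is a coupling. The observations that a fit can move across the quantile coincide, apart from $o_p(\sqrt n)$ exceptions, with the points of a homogeneous Poisson process. No entropy condition enters this step.

Several ingredients are borrowed:

- The cancellation of a smooth pilot is familiar from parametrically guided smoothing (Hjort and Glad, 1995; Glad, 1998).
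- The rate $n^{-1/4}$ is familiar from sample splitting (Chernozhukov et al., 2018).
- The coupling builds on Berbee (1979) and is related to Barbour and Brown (1992) and Neumann (1998).
- The role of $\sqrt n$ points echoes the description of Donsker classes of sets by Giné and Zinn (1984) and Talagrand (1988).
- The lower bounds in Theorem 3 use a cell construction of the kind in Dudley (1982).

The next section defines the estimator. The third section states the limit theory, and the fourth derives the thresholds. The fifth section concludes. Proofs are in the Appendix.

## SEMIPARAMETRIC FORECAST QUANTILES

Fix $x\in\mathbb R^d$, $\alpha\in(0,1)$ and a measurable reference forecast $g_0$. The reference forecast may be misspecified and need not be smooth. In a parametric model it is $g(\cdot,\beta_0)$.

Let $\varepsilon_{t+h}=Y_{t+h}-g_0(X_t)$ have conditional distribution function (CDF) $F(\cdot|\cdot)$ and conditional density $f(\cdot|\cdot)$ given $X_t$. Let $\varepsilon_\alpha$ be the $\alpha$th quantile of $F(\cdot|x)$. The target is $y_\alpha(x)=g_0(x)+\varepsilon_\alpha$.

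### Estimation

Let $K$ be a kernel, $b$ a bandwidth and $u_t=(X_t-x)/b$. The ANW weights maximize $\sum_{t=1}^T\log w_t$ subject to $\sum w_t=1$ and $\sum w_tu_tK(u_t)=0$. They exist with probability tending to one, and the definitions below may be completed arbitrarily on the remaining event. For a forecast function $g$, put

$$\hat F(\varepsilon|x;g)=\frac{\sum_t w_tK(u_t)\,1(Y_{t+h}-g(X_t)\le\varepsilon)}{\sum_t w_tK(u_t)},$$

$$\hat y_\alpha(x;g)=g(x)+\inf\{\varepsilon:\hat F(\varepsilon|x;g)\ge\alpha\}.$$

A *fit* $\hat g$ is any measurable choice of forecast function based on the same $T$ observations. Write $\Delta_g=g-g_0$ and $\hat\Delta=\hat g-g_0$.

With $f_X$ the density of $X_t$, define

$$B_1=\frac{b^2}2\operatorname{tr}\Big\{\nabla_x^2F(\varepsilon_\alpha|x)\int uu'K\Big\},\qquad V_1=\frac{\alpha(1-\alpha)\int K^2}{f_X(x)},$$

and $B_2=B_1/f(\varepsilon_\alpha|x)$, $V_2=V_1/f(\varepsilon_\alpha|x)^2$. The conclusions of Wu's Theorem 1 are

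$$\sqrt n\,\{\hat F(\varepsilon_\alpha|x;\hat g)-\alpha-B_1\}\xrightarrow{d}N(0,V_1),\tag{1}$$

$$\sqrt n\,\{\hat y_\alpha(x;\hat g)-y_\alpha(x)+B_2\}\xrightarrow{d}N(0,V_2).\tag{2}$$

When $nb^4=O(1)$, these imply his consistency statements and absorb his $o_p(b^2)$ terms.

## THEORETICAL PROPERTIES

Let $\theta_j$ be the total variation distance between the joint law of $\{(X_t,Y_{t+h})\}_{t\le0}$ and $\{(X_t,Y_{t+h})\}_{t\ge j}$ and the product of their laws. The letters $C$ and $c$ denote positive constants that do not depend on $T$.

**Assumptions 1.** (Conditions on the process)

1. The process is stationary, and $\theta_j=O(j^{-a})$ for some $a>2$.
2. The density $f_X$ is bounded, continuously differentiable near $x$, and positive at $x$. The densities of $(X_0,X_j)$, $j\ge1$, have a common bound.
3. $F$ is jointly twice continuously differentiable near $(\varepsilon_\alpha,x)$, and $f(\varepsilon_\alpha|x)>0$.

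**Assumptions 2.** (Conditions on smoothing)

1. $K$ is a density with $K(u)=K(-u)\le C\exp(-|u|)$.
2. $n=Tb^d\to\infty$ and $nb^4=O(1)$.

**Remarks 1.**

(a) The mixing and bandwidth conditions are Wu's Assumptions 1.1 and 2.2. I take the differentiability of $F$ to be joint. I also replace his moment conditions on $K$ by a tail bound, which admits the Gaussian kernel and all bounded kernels of compact support.

(b) His Assumption 2.3, which links the bandwidth to the mixing rate, is not used. For kernel estimators without a first stage, such links are already known to be dispensable (Robinson, 1983; Bosq et al., 1999).

Set $R=1$ if $K$ vanishes outside the unit ball, and $R=\log n$ otherwise. Let $K_T(u)=K(u)1(|u|\le R)$.

**Theorem 1.** (Oracle limit without a first-stage rate) *Suppose Assumptions 1 and 2 hold. Let $\hat g$ be a fit such that, for some random vector $\hat\zeta=o_p(n^{-1/4})$,*

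$$\sup_{|u|\le R}\frac{|\hat\Delta(x+bu)-\hat\Delta(x)-\hat\zeta'u|}{1+|u|^2}=o_p(n^{-1/2}).\tag{3}$$

*Then (2) holds. If also $\hat\Delta(x)=o_p(n^{-1/2})$, then (1) holds. Each of the following implies (3), where suprema are over a fixed neighborhood of $x$:*

*(a) $\sup|\hat\Delta|=o_p(n^{-1/2})$.*

*(b) $\hat\Delta$ is twice continuously differentiable there, and $|\nabla\hat\Delta(x)|+\sup\|\nabla^2\hat\Delta\|=o_p(1)$.*

*(c) The same holds with $O_p(1)$ in place of $o_p(1)$, and $nb^4\to0$.*

**Remarks 2.**

(a) Case (a) includes Wu's first stage, since $T^{-1/2}=o(n^{-1/2})$.

(b) Suppose that the first two $x$-derivatives of $g(x,\beta)$ are jointly continuous. Then case (b) covers every consistent $\hat\beta$. With undersmoothing, case (c) covers every $\hat\beta$ in a compact set, whether or not it converges.

For rough fits, overfitting must be considered. Let $\mathcal G_T$ be a nonrandom set of forecast functions, called the *model*. Assume that it is indexed by a Borel subset of a Polish space, with $g$ jointly measurable in index and argument. Suprema and approximate optimizers can then be taken universally measurable (Dudley, 1999, Chapter 5).

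The centered local error of $g$ is

$$\delta_g(u)=\Delta_g(x+bu)-\frac{\int K_T(z)\Delta_g(x+bz)\,dz}{\int K_T}.$$

I call $\delta_g(0)$ the *drift*. It vanishes when $\Delta_g$ is affine on the window.

**Assumptions 3.** (Conditions for general models)

1. $g_0\in\mathcal G_T$, and $\sup_{g\in\mathcal G_T}\sup_{|u|\le R}|\delta_g(u)|\le\rho_T$, where $R^{d+1}\rho_T=o(n^{-1/4})$.
2. At least one of the following holds:
   - (i) $Tb^{2d}=O(1)$.
   - (ii) For some $j_0$, the densities of $(X_0,\varepsilon_h,\varepsilon_{j+h})$ for $1\le j<j_0$, and of $(X_0,\varepsilon_h,X_j,\varepsilon_{j+h})$ for $j\ge j_0$, have a common bound.

**Remarks 3.**

(a) Alternative (i) follows from Assumption 2.2 when $d\ge4$. Alternative (ii) allows feedback from responses to predictors. For example, it holds with $j_0=h+1$ if $X_t=Y_t$ and $Y_t$ has a bounded conditional density given its past.

(b) The order $o(n^{-1/4})$ cannot be replaced by $O(n^{-1/4})$ in Theorem 2 below. Take $R=1$, $b=T^{-1/(d+4)}$, errors independent of $X_t$ with $f'(\varepsilon_\alpha)\ne0$, and $g_1(z)=g_0(z)+z_1-x_1$. Then $\delta_{g_1}(u)=n^{-1/4}u_1$, and the model $\{g_0,g_1\}$ satisfies (5) below. Applying Theorem 1 with $g_1$ as the reference gives the CDF bias $\frac12b^2f'(\varepsilon_\alpha)\int u_1^2K\neq0$. Under $g_0$ that bias is zero, so (2) fails for $g_1$.

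Let $\Pi_\lambda$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with constant intensity $\lambda$. Write $\Pi_\lambda\psi$ for the sum of $\psi$ over its points. Define

$$\psi_\delta(u,v)=K_T(u)\{1(v\le\delta(u))-1(v\le0)\},\qquad \Gamma_T=\frac1{\sqrt n}\,E\sup_{g\in\mathcal G_T}|\Pi_n\psi_{\delta_g}|.$$

Thus $\Gamma_T$ measures the largest net weight of pure noise that the model can move across a fixed level.

With $\varphi=f_X(x)f(\varepsilon_\alpha|x)$, put

$$D_T^\pm=\frac1{\varphi\sqrt n}\,E\sup_{g\in\mathcal G_T}(\pm\Pi_{\varphi n}\psi_{\delta_g}),$$

$$Q_T(g)=\sqrt n\,\{\hat y_\alpha(x;g)-y_\alpha(x)+B_2-\delta_g(0)\}.$$

**Theorem 2.** (Exact effect of in-sample fitting) *Fix any process, kernel, bandwidth sequence and models satisfying Assumptions 1–3.*

*(a) $Q_T(g_0)\xrightarrow{d}N(0,V_2)$, and $c\Gamma_T\le D_T^++D_T^-\le C\Gamma_T$. If $\Gamma_T=O(1)$, then*

$$\inf_{g\in\mathcal G_T}Q_T(g)=Q_T(g_0)-D_T^++o_p(1),\qquad \sup_{g\in\mathcal G_T}Q_T(g)=Q_T(g_0)+D_T^-+o_p(1).\tag{4}$$

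*(b) $Q_T(\hat g)\xrightarrow{d}N(0,V_2)$ for every sequence of fits $\hat g\in\mathcal G_T$ if and only if $\Gamma_T\to0$.*

*(c) The oracle limit (2) holds for every sequence of fits $\hat g\in\mathcal G_T$ if and only if*

$$\Gamma_T\to0\quad\text{and}\quad\sqrt n\sup_{g\in\mathcal G_T}|\delta_g(0)|\to0.\tag{5}$$

**Remarks 4.**

(a) Given $g_0$, condition (5) does not involve $\alpha$ or the law of the data. Serial dependence within Assumptions 1 and 3 neither enlarges nor reduces the set of admissible models.

(b) The fits that prove the necessity of $\Gamma_T\to0$ are feasible. Minimizing $Q_T(g)$ amounts to minimizing the fitted error quantile plus the local average of $g$. This resembles choosing the specification with the most favorable in-sample bound. A particular, less aggressive fit may still satisfy (2) when (5) fails.

(c) The drift cancels from interval lengths. Suppose that $\Gamma_T\to0$ and that the assumptions hold at levels $\alpha_1<\alpha_2$. By (4), the length $\hat y_{\alpha_2}(x;g)-\hat y_{\alpha_1}(x;g)$ is within $o_p(n^{-1/2})$ of its value at $g_0$, uniformly over the model.

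## MODEL SIZE AND SMOOTHNESS

The complexity $\Gamma_T$ can be evaluated sharply in standard cases.

The *local size* of a model is the Vapnik–Chervonenkis (VC) dimension of the sets

$$\{(z,y):|z-x|\le b,\ y\le g(z)+\gamma\},\qquad g\in\mathcal G_T,\ \gamma\in\mathbb R.$$

Let $\|\cdot\|_s$ be the Hölder norm of exponent $s>0$ on the unit ball around $x$. It controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants of those of highest order.

**Theorem 3.** (Sharp thresholds) *Suppose Assumptions 2 and 3.1 hold. Let $K$ vanish outside the unit ball and be bounded away from zero near the origin.*

*(a) If the local size is at most $k_T$, where $k_T\ge2$, then*

$$\Gamma_T\le C\min\{\sqrt{k_T\rho_T},\ \sqrt n\rho_T\}.$$

*For every such $k_T$ and $\rho_T$, the reverse inequality holds, with another constant, for some model with zero drift whose errors $\Delta_g$ are step functions.*

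*(b) Let $L>0$, $\rho_T\ge n^{-1/2}$ and $\mathcal G_T=\{g:\|\Delta_g\|_s\le L,\ \sup_{|u|\le1}|\delta_g(u)|\le\rho_T\}$. Then*

$$\Gamma_T\to0\iff b^dn^{(d-s)/(2s)}\to0.\tag{6}$$

*The same equivalence holds for the submodel with zero drift. If $b\asymp T^{-1/(d+4)}$, the condition is $s>2d/(d+2)$.*

*(c) Let the model be arbitrary, with $\rho_T=O(n^{-1/2})$. Let $U_i$ be uniform on the unit ball and $\sigma_i$ be random signs, all independent. Then*

$$\Gamma_T\to0\iff E\sup_{g\in\mathcal G_T}\Big|\sum_{i=1}^{\lceil\sqrt n\rceil}\sigma_iK(U_i)\delta_g(U_i)\Big|\to0.$$

**Remarks 5.**

(a) If $\rho_T\asymp\sqrt{k_T/T}$, the bound in (a) vanishes exactly when $k_T=o(\max\{T^{1/3},b^{-d}\})$. If $\rho_T\asymp\sqrt{k_T/n}$, it vanishes exactly when $k_T=o(n^{1/3})$.

(b) The critical exponent $2d/(d+2)$ is below 2 in every dimension. The usual Donsker condition $s>d$ for subgraphs is therefore much stronger than is needed here.

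(c) The quantity in (c) is, to within a constant factor, the ordinary Rademacher average of the bounded functions $\sqrt nK\delta_g$ at sample size $\sqrt n$.

### An example at the threshold

Let $d=1$ and $K=\frac12$ on $[-1,1]$. Let $\Delta_g(x+bu)$ range over the odd step functions bounded by $\rho$ and constant on $k$ equal cells of $(0,1]$. Suppose that $k\rho\to\kappa\in(0,\infty)$, $n\rho^2\to\infty$ and $\rho=o(n^{-1/4})$.

The supremum defining $D_T^\pm$ separates over the $k$ step heights. As a function of one height, $2\Pi_{\varphi n}\psi_\delta$ varies as a two-sided symmetric random walk with unit jumps at rate $2\varphi n/k$.

Since $n\rho/k\to\infty$, the invariance principle applies, and Doob's inequality gives convergence of expectations. Each expected maximum is therefore asymptotic to

$$\sqrt{2\varphi n\rho/k}\;E\max(|N_1|,|N_2|)=\sqrt{2\varphi n\rho/k}\;\frac2{\sqrt\pi},$$

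where $N_1,N_2$ are independent standard normal variables. Hence $D_T^\pm\to\sqrt{2\kappa/(\pi\varphi)}$.

Under Assumptions 1–3, a fit that minimizes the forecast quantile to within $o(n^{-1/2})$ thus has limit $N(-\sqrt{2\kappa/(\pi\varphi)},V_2)$ in (2).

## CONCLUSION

Under the stated regularity conditions, the oracle limit of semiparametric forecast quantiles requires neither a parametric point forecast nor a $\sqrt T$ rate. For models satisfying Assumptions 3, the first stage acts only through the drift and through overfitting. Both effects are negligible for all fits exactly under (5).

The characterization concerns a fixed forecast point and uniformly small local errors. Models controlled only in mean square, and uniformity over $x$, remain to be studied.

## APPENDIX

Write $p=b^d$, $v_t=\varepsilon_{t+h}-\varepsilon_\alpha$, $f_0=f(\varepsilon_\alpha|x)$ and $f_X=f_X(x)$. Throughout, $T$ is large, so $n\le T$ and $p\le b=O(n^{-1/4})$.

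I use the following form of Berbee's lemma, obtained by iterating Lemma 5.1 of Rio (2017). Let $\xi_1,\dots,\xi_M$ be random elements of Polish spaces. On an extended probability space there are independent $\xi_i^*$, distributed as $\xi_i$, such that $P(\xi_i^*\ne\xi_i)\le\beta_i$. Here $\beta_i$ is the total variation distance between the law of $((\xi_1,\dots,\xi_{i-1}),\xi_i)$ and the product of its two marginals.

### Proof of Theorem 1

For a function $\delta$ of $u$, let

$$F_T(\delta)=\frac{\sum w_tK(u_t)1(v_t\le\delta(u_t))}{\sum w_tK(u_t)}.$$

Then $\hat F(\varepsilon_\alpha|x;g)=F_T(\Delta_g(x+b\,\cdot))$, and for real $\gamma$,

$$\hat y_\alpha(x;g)-y_\alpha(x)\le\gamma\iff F_T\big(\Delta_g(x+b\,\cdot)-\Delta_g(x)+\gamma\big)\ge\alpha.\tag{7}$$

Put $\eta_t=1(v_t\le0)-F(\varepsilon_\alpha|X_t)$, $S_T=(f_X\sqrt n)^{-1}\sum K(u_t)\eta_t$ and $Z_T=-S_T/f_0$. The next three lemmas hold under Assumptions 1 and 2.

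**Lemma 1.** $S_T\xrightarrow{d}N(0,V_1)$.

**Lemma 2.** *Let $\rho=o(n^{-1/4})$. Uniformly over all $\delta$ with $|\delta(u)|\le\rho(1+|u|^2)$ for $|u|\le R$,*

$$\sqrt n\{F_T(\delta)-\alpha-B_1\}=S_T+\frac1{f_X\sqrt n}\sum_t\psi_\delta(u_t,v_t)+o_p(1).$$

**Lemma 3.** *Let $\rho=o(n^{-1/4})$ and $\rho_1=o(n^{-1/2})$. Consider $\delta(u)=\zeta_0+\zeta'u+r(u)$ with $|\zeta_0|+|\zeta|\le\rho$ and $|r(u)|\le\rho_1(1+|u|^2)$ for $|u|\le R$. Uniformly over these functions,*

$$n^{-1/2}\sum_t\psi_\delta(u_t,v_t)=\varphi\sqrt n\,\zeta_0+o_p(1).$$

Fix $z\in\mathbb R$ and let $\gamma_z=z/\sqrt n-B_2$, which is $O(n^{-1/2})$. By (3), nonrandom $\rho$ and $\rho_1$ can be chosen so that, with probability tending to one, Lemmas 2 and 3 apply to $\delta=\hat\Delta(x+b\,\cdot)-\hat\Delta(x)+\gamma_z$, with $\zeta_0=\gamma_z$. They give

$$\sqrt n\{F_T(\delta)-\alpha\}=f_0(z-Z_T)+o_p(1).$$

Together with (7) and Lemma 1, this proves (2). Taking $\delta=\hat\Delta(x+b\,\cdot)$ and $\zeta_0=\hat\Delta(x)$ proves (1).

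In case (a), condition (3) holds with $\hat\zeta=0$. In cases (b) and (c), take $\hat\zeta=b\nabla\hat\Delta(x)$. The Taylor remainder is at most $\frac12b^2|u|^2\sup\|\nabla^2\hat\Delta\|$. Since $b=O(n^{-1/4})$ in case (b) and $b=o(n^{-1/4})$ in case (c), (3) follows. ∎

### Proof of Lemma 1

Let $\xi_t=\xi(u_t,v_t)$ satisfy $|\xi_t|\le CK(u_t)(1+|u_t|^2)$. The density bounds give $|\operatorname{cov}(\xi_0,\xi_j)|\le Cp^2$, and boundedness gives $|\operatorname{cov}(\xi_0,\xi_j)|\le C\theta_j$. Hence, for any finite index set $J$,

$$\Big|\operatorname{var}\sum_{t\in J}\xi_t-|J|\operatorname{var}\xi_0\Big|\le C|J|\sum_{j\ge1}\min(p^2,j^{-a})\le C|J|\,p\cdot p^{1-2/a}.\tag{8}$$

Choose $\kappa_1\in(1/(1+a),1/3)$. Then choose $\epsilon\in(0,1/6)$ so small that $\kappa_1+2\kappa_1/(1-2\epsilon)-1\le-2\epsilon$. Put

$$m=\lceil T^{\kappa_1}\rceil,\qquad \ell=n^{1/2-\epsilon},\qquad N=\sum_{t=1}^mK(u_t).$$

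Then $EN\le Cmp\le Cn^{\kappa_1}=o(\ell)$. I claim that

$$E[N^21(N>\ell)]\le Cmp\,T^{-2\epsilon}.\tag{9}$$

The left side is zero if $m\|K\|_\infty\le\ell$. Otherwise $n\le CT^{2\kappa_1/(1-2\epsilon)}$, so $mp=mn/T\le CT^{-2\epsilon}$. On $\{N>\ell\}$ we have $N>2\|K\|_\infty$, and therefore $N^2\le2\sum_{t\ne t'}K(u_t)K(u_{t'})$. The last sum has expectation at most $Cm^2p^2$. This proves (9).

The variables $K(u_t)\eta_t$ have mean zero and variance $p\{f_X^2V_1+o(1)\}$. Divide the sample into blocks of length $m$, separated by gaps of length $m'=\lceil T^{\kappa_2}\rceil$, where $\kappa_2<\kappa_1$ and $\kappa_1+a\kappa_2>1$.

By (8), the gaps and the incomplete final block contribute $o_p(\sqrt n)$, and the block variances sum to $n\{f_X^2V_1+o(1)\}$. Berbee's lemma replaces the blocks by independent copies, except on an event of probability $O(T\theta_{m'}/m)=o(1)$.

Each block sum is bounded in absolute value by the corresponding $N$. Since $\ell=o(\sqrt n)$, (9) gives the Lindeberg condition. ∎

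### Proof of Lemma 2

Let $G(u)=uK(u)$, which is bounded. By (8) and symmetry of $K$,

$$n^{-1}\sum K(u_t)=f_X+O_p(n^{-1/4}),\qquad \bar G:=n^{-1}\sum G(u_t)=O_p(n^{-1/4}).$$

Also, $\hat\Sigma=n^{-1}\sum G(u_t)G(u_t)'$ converges in probability to a positive definite matrix.

For small $\tau$,

$$n^{-1}\sum\log(1+\tau'G(u_t))\le\tau'\bar G-\tfrac14\tau'\hat\Sigma\tau.$$

With probability tending to one, this is negative on the sphere $|\tau|=C(|\bar G|+1/n)$ for a suitable $C$. The left side vanishes at zero, so it has a stationary point $\tau=O_p(n^{-1/4})$ inside the sphere.

The weights $w_t=1/\{T(1+\tau'G(u_t))\}$ satisfy both constraints. They are optimal, because any feasible $\tilde w$ has $\sum\log(\tilde w_t/w_t)\le\sum(\tilde w_t/w_t-1)=0$.

Put $K^\tau=K/(1+\tau'G)$. Then $F_T(\delta)-\alpha=(J_1+J_2+J_3)/J_4$, where

$$J_1=\sum K^\tau(u_t)\eta_t,\qquad J_2=\sum K^\tau(u_t)\{F(\varepsilon_\alpha|X_t)-\alpha\},$$

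$$J_3=\sum K^\tau(u_t)\{1(v_t\le\delta(u_t))-1(v_t\le0)\},\qquad J_4=\sum K^\tau(u_t).$$

For $J_1$, expand $K^\tau=K\{1-\tau'G+(\tau'G)^2+O(|\tau|^3)\}$. The centered sums $\sum KG\eta_t$ and $\sum KGG'\eta_t$ are $O_p(\sqrt n)$ by (8). Hence $J_1=f_X\sqrt nS_T+o_p(\sqrt n)$.

For $J_2$, expand $F(\varepsilon_\alpha|x+bu)$ to second order. The linear term sums to zero by the constraint on the weights. The remainder is $b^2|u|^2\omega(bu)$, where $\omega$ is bounded and tends to zero at the origin. Dominated convergence and (8) give $J_2=nf_XB_1+o_p(nb^2)$, and $nb^2=O(\sqrt n)$.

For $J_3$, define

$$A_T=\sum K_T(u_t)1\{|v_t|\le\rho(1+|u_t|^2)\}=O_p(n\rho).$$

For all the functions $\delta$ considered, $\sum|\psi_\delta(u_t,v_t)|\le A_T$, and

$$\Big|J_3-\sum\psi_\delta(u_t,v_t)\Big|\le2\sum K(u_t)1(|u_t|>R)+C|\tau|A_T=o_p(\sqrt n).$$

Here the first sum on the right has expectation $O((\log n)^{d-1})$.

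Finally, $J_4=nf_X\{1+O_p(n^{-1/4})\}$, and the numerator is uniformly $o_p(n^{3/4})$. Replacing $J_4$ by $nf_X$ therefore changes the ratio by $o_p(n^{-1/2})$. ∎

### Proof of Lemma 3

Enlarge the bounds so that $\rho\ge\rho_1\ge1/n$. Place a grid of mesh $\rho_1$ on the range of $(\zeta_0,\zeta)$. It has $O(n^{d+1})$ points. For $|u|\le R$, every admissible $\delta$ lies between two functions

$$\delta_\pm(u)=\tilde\zeta_0+\tilde\zeta'u\pm C\rho_1(1+|u|^2),$$

where $(\tilde\zeta_0,\tilde\zeta)$ is a nearest grid point. Since $\psi_\delta$ is monotone in $\delta$, it suffices to treat these finitely many functions.

The joint density of $(X_t,\varepsilon_{t+h})$ is Lipschitz near $(x,\varepsilon_\alpha)$, and $\int uK_T=0$. Thus, uniformly over the grid,

$$n^{-1/2}\,T\,E\psi_{\delta_\pm}(u_0,v_0)=\sqrt n\Big\{\varphi\int K_T\delta_\pm+O(\rho(b+\rho))\Big\}=\varphi\sqrt n\,\tilde\zeta_0+o(1).$$

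To bound the centered sums, use consecutive blocks of length $m$, with $m$ and $\ell$ as in the proof of Lemma 1. Let $N_i$ be the total kernel weight in block $i$. A centered block sum is at most $N_i+EN_i$ in absolute value.

Discard the blocks with $N_i>\ell$. Simultaneously for all grid functions, this changes the centered sum by at most $2\sum_iN_i1(N_i>\ell)$. By (9), that bound has expectation $O(nT^{-2\epsilon}/\ell)=o(\sqrt n)$. The same quantity bounds the resulting change in the mean.

Treat odd and even blocks separately. Each family can be replaced by independent copies outside an event of probability $O(T\theta_m/m)=o(1)$. The truncated block sums are bounded by $2\ell$. By (8), their variances sum to at most $Cn(\rho+p^{1-2/a})$.

For fixed $\eta>0$, Bernstein's inequality bounds the probability of a deviation exceeding $\eta\sqrt n$ by

$$2\exp\{-c_\eta/(\rho+p^{1-2/a}+n^{-\epsilon})\}.$$

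The denominator is bounded by a negative power of $n$. A union bound over the grid completes the proof. ∎

### Proof of Theorem 2

For counting measures, $\|\Xi-\Xi'\|$ denotes the number of unmatched points.

**Lemma 4.** *Let $\{W_t\}$ be a stationary Euclidean process with absolute regularity coefficients at most $\theta_j$. For a Borel set $A$, put $q=P(W_0\in A)$ and $q_j=P(W_0\in A,W_j\in A)$. Let $\Xi$ be the counting measure of those $W_1,\dots,W_T$ that lie in $A$. For every integer $1\le m\le T$, there is a coupling of the sample with a Poisson process $\Pi^*$ of mean measure $TP(W_0\in\cdot\cap A)$ such that*

$$E\|\Xi-\Pi^*\|\le C\Big\{\frac{T\theta_m}m+Tmq^2+T\sum_{j=1}^{2m-1}q_j+mq\Big\},$$

*where $C$ is universal.*

**Lemma 5.** *Suppose Assumptions 1–3 hold, and let $\rho=\rho_T+n^{-1/3}$. The sample can be coupled with $\Pi=\Pi_{\varphi n}$ so that*

$$\sum_t\psi_\delta(u_t,v_t)=\Pi\psi_\delta+o_p(\sqrt n),$$

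*uniformly over all $\delta$ with $\sup_{|u|\le R}|\delta(u)|\le\rho$.*

Fix $z$ and let $\gamma=z/\sqrt n-B_2$. By (7),

$$Q_T(g)\le z\iff M_T(g,z):=\sqrt n\{F_T(\delta_g+\gamma)-\alpha\}/f_0\ge0.\tag{10}$$

Regarding $\gamma$ as a constant function, we have the identity

$$\psi_{\delta+\gamma}(u,v)=\psi_\gamma(u,v)+\psi_\delta(u,v-\gamma).$$

The variable $\Pi\psi_\gamma$ has mean $\varphi n\gamma\int K_T$ and variance $O(\sqrt n)$. Lemmas 2 and 5 therefore give, uniformly in $g$,

$$M_T(g,z)=z-Z_T+\frac{\Pi'\psi_{\delta_g}}{\varphi\sqrt n}+o_p(1),\tag{11}$$

where $\Pi'$ is a nonrandom translate of $\Pi$ and has the same law.

The Poincaré inequality for a Poisson process with mean measure $\mu$ states that

$$\operatorname{var}\Phi(\Pi)\le E\int\{\Phi(\Pi\cup\{w\})-\Phi(\Pi)\}^2\mu(dw)$$

(Last and Penrose, 2017, Theorem 18.7). Adding the point $(u,v)$ changes $\sup_g(\pm\Pi'\psi_{\delta_g})$ by at most $K(u)1(|v|\le\rho_T)$. Each of these two suprema thus has variance $O(n\rho_T)=o(n)$. Consequently,

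$$\sup_gM_T(g,z)=z-Z_T+D_T^++o_p(1),\qquad \inf_gM_T(g,z)=z-Z_T-D_T^-+o_p(1).\tag{12}$$

No bound on $\Gamma_T$ has been used so far.

*Part (a).* Every $\Pi_\lambda\psi_{\delta_g}$ has mean zero, because $\int K_T\delta_g=0$. By superposition, $E\sup_g|\Pi_\lambda\psi_{\delta_g}|$ is therefore nondecreasing in $\lambda$ (Jensen's inequality) and subadditive in $\lambda$ (the triangle inequality). Its values at $n$ and $\varphi n$ are thus comparable. Both one-sided suprema are nonnegative, since $g_0\in\mathcal G_T$. This proves $D_T^++D_T^-\asymp\Gamma_T$.

By (10), $\sup_gM_T(g,z)>0$ implies $\inf_gQ_T(g)\le z$, and $\sup_gM_T(g,z)<0$ implies $\inf_gQ_T(g)\ge z$. If $D_T^+$ is bounded, then $Z_T-D_T^+$ is tight. Applying (12) on a finite grid of values of $z$, with arbitrarily small mesh, gives

$$\inf_gQ_T(g)=Z_T-D_T^++o_p(1).$$

If instead $D_T^+\to\infty$ along a subsequence, (12) gives $\inf_gQ_T(g)\to-\infty$ in probability along it. The supremum is treated in the same way, using $D_T^-$.

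Taking the model $\{g_0\}$ gives $Q_T(g_0)=Z_T+o_p(1)$. With Lemma 1, this proves (a).

*Part (b).* Sufficiency follows from (4). If $\Gamma_T\not\to0$, then along a subsequence one of $D_T^\pm$ has a limit in $(0,\infty]$. Choose $\hat g$ so that $Q_T(\hat g)$ is within $1/T$ of the corresponding extremum. Along the subsequence, $Q_T(\hat g)$ either diverges or has a normal limit with nonzero mean.

*Part (c).* Sufficiency follows from (b). For necessity, choose nonrandom $g_T\in\mathcal G_T$ with $|\delta_{g_T}(0)|\ge\frac12\sup_g|\delta_g(0)|$. The model $\{g_0,g_T\}$ has complexity $O(\sqrt{\rho_T})$ by a variance calculation, so $Q_T(g_T)\xrightarrow{d}N(0,V_2)$.

By (2), $Q_T(g_T)+\sqrt n\delta_{g_T}(0)$ has the same limit. Hence $\sqrt n\delta_{g_T}(0)\to0$, which is the drift condition. Part (b) now gives $\Gamma_T\to0$. ∎

### Proof of Lemma 4

Form $\lfloor T/m\rfloor$ consecutive blocks of length $m$. Let $N_i$ be the number of visits to $A$ in block $i$. Let $\xi_i$ be the visited point if $N_i=1$, and an extra symbol $\partial$ otherwise. With $\pi=m\sum_{j=1}^{2m-1}q_j$,

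$$E[N_i1(N_i\ge2)]\le E[N_i(N_i-1)]\le2\pi,\qquad P(\xi_{i-1}\ne\partial,\ \xi_i\ne\partial)\le\pi.$$

The key step is that $\xi_i$ is nearly independent of its whole past, although the blocks have no gaps between them.

Let $\Lambda$ be the law of $((\xi_1,\dots,\xi_{i-1}),\xi_i)$ minus the product of its two marginals. Let $\Lambda'$ be its image when $\xi_{i-1}$ is deleted. Then $\Lambda'$ has variation at most $2\theta_m$. Split $\Lambda$ into three parts.

1. On $\{\xi_{i-1}\ne\partial,\ \xi_i\ne\partial\}$, its variation is at most $\pi+m^2q^2$.
2. On $\{\xi_{i-1}=\partial,\ \xi_i\ne\partial\}$, deleting $\xi_{i-1}$ is one-to-one. This part equals the restriction of $\Lambda'$ to $\{\xi_i\ne\partial\}$ minus the image of the first part. Its variation is at most $2\theta_m+\pi+m^2q^2$.
3. On $\{\xi_i=\partial\}$, deleting $\xi_i$ is one-to-one, and the image of the whole of $\Lambda$ under that deletion is zero. The variation of this part is therefore at most the sum of the other two.

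Thus $\beta_i\le2(\theta_m+\pi+m^2q^2)$. Berbee's lemma provides independent copies $\xi_i^*$ that differ from $\xi_i$ with at most this probability.

Let $\mu=mP(W_0\in\cdot\cap A)$. The restriction to $A$ of the law of $\xi_i$ is dominated by $\mu$, and its mass falls short of $\mu(A)$ by at most $2\pi$.

Reduce a Poisson process with mean measure $\mu$ by the same rule. The resulting law restricts to $\exp(-mq)\mu$ on $A$, and the expected number of discarded points is at most $m^2q^2$. The two reduced laws differ by at most $2\pi+m^2q^2$ in total variation.

Couple each $\xi_i^*$ with such a Poisson process, independently over $i$, so that the reduced variables agree with maximal probability. A disagreement between reduced variables creates at most two unmatched points. Each block therefore contributes at most $C(\theta_m+\pi+m^2q^2)$ unmatched points in expectation.

For the remaining observations, of which there are fewer than $m$, add an independent Poisson process with the matching mean measure. This costs at most $2mq$. The superposition is $\Pi^*$. ∎

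### Proof of Lemma 5

Apply Lemma 4 with $W_t=(u_t,v_t)$ and $A=\{|u|\le R,\ |v|\le\rho\}$. Note that $R^{d+1}\rho=o(n^{-1/4})$.

Under Assumption 3.2(ii), put $\bar q=p\rho R^d$. Then $q\le C\bar q$, while $q_j\le C\bar q\rho$ for $j<j_0$ and $q_j\le C\bar q^2$ for $j\ge j_0$. With $m=\lceil\bar q^{-1/2}\rceil\le T$, the bound of Lemma 4 is at most

$$C\{T\bar q(\bar q^{1/2}+\rho)+1\}.$$

Here $T\bar q=n\rho R^d=o(n^{3/4})$. Since $p=O(n^{-1/4})$, also $\bar q^{1/2}+\rho=o(n^{-1/4})$. The bound is $o(\sqrt n)$.

Under Assumption 3.2(i), put $\bar q=pR^d$. Then $q\le C\bar q$ and $q_j\le C\bar q^2$ for all $j\geq1$. With $m=\lceil\bar q^{-2/(a+2)}\rceil\le T$, the bound is at most

$$C\{T\bar q^{\,1+a/(a+2)}+1\}\le C\big\{\sqrt n\,(Tp^2)^{1/2}\,p^{a/(a+2)-1/2}R^{2d}+1\big\}=o(\sqrt n).$$

On $A$, the intensity of $\Pi^*$ is

$$nf_X(x+bu)f(\varepsilon_\alpha+v|x+bu)=n\{\varphi+O(bR+\rho)\}.$$

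By sharing the component with the smaller intensity, two Poisson processes can be coupled so that the expected number of unmatched points is the $L^1$ distance between their intensities. Passing from $\Pi^*$ to $\Pi_{\varphi n}$ on $A$ thus costs $O(nR^d\rho(bR+\rho))=o(\sqrt n)$. Outside $A$, complete $\Pi_{\varphi n}$ with independent points.

Every $\psi_\delta$ under consideration is bounded by $\|K\|_\infty$ and vanishes outside $A$. Markov's inequality finishes the proof. ∎

### Proof of Theorem 3

Two preliminary bounds are needed.

*Symmetrization.* Attach independent random signs $\sigma_i$ to the points $z_i$ of $\Pi_n$. For a family of functions $\psi$ with zero integral,

$$\tfrac12E\sup\Big|\sum\sigma_i\psi(z_i)\Big|\le E\sup|\Pi_n\psi|\le2E\sup\Big|\sum\sigma_i\psi(z_i)\Big|.\tag{13}$$

Indeed, the points of each sign form independent copies of $\Pi_{n/2}$. Both expectations therefore lie between $E\sup|\Pi_{n/2}\psi|$ and twice that quantity.

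*A lower bound.* Fix a cube in $\{u_1>0\}$ on which $K\ge c$. Let $\chi_1,\dots,\chi_k$ take values in $[0,1]$, be nonzero on disjoint subsets of the cube, and satisfy $\int\chi_j\asymp1/k$. Put $\delta_j(u)=r\{\chi_j(u)-\chi_j(-u)\}$.

Suppose that the local errors of the model include $\sum_j\omega_j\delta_j$ for every $\omega\in\{0,1\}^k$. These functions are centered and have zero drift. Maximizing over $\omega$ gives

$$\sqrt n\,\Gamma_T\ge\sum_jE(\Pi_n\psi_{\delta_j})^+=\tfrac12\sum_jE|\Pi_n\psi_{\delta_j}|.$$

With $\lambda=nr/k$, each $\Pi_n\psi_{\delta_j}$ has second moment at least $c\lambda$ and fourth moment at most $C(\lambda+\lambda^2)$. The inequality $E|\xi|\ge(E\xi^2)^{3/2}/(E\xi^4)^{1/2}$ yields

$$\Gamma_T\ge c\min\{\sqrt{kr},\ \sqrt n\,r\}.\tag{14}$$

*Part (a).* Let $N$ be the number of points of $\Pi_n$ with $|u|\le1$ and $|v|\le\rho_T$. Since $EN\le Cn\rho_T$, we have $\Gamma_T\le C\sqrt n\rho_T$.

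The sets $\{v\le\delta_g(u)\}$ have VC dimension at most $k_T$, by the change of variables $(u,v)\mapsto(x+bu,\ v+g_0(x+bu))$. For $N$ fixed points, the expected supremum of a signed count over such a class is at most $C\sqrt{k_TN}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8).

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) says that applying $A$-Lipschitz maps that fix zero to the summands increases such an expectation by a factor of at most $2A$. It allows the bounded weights $K(u)$ to be inserted. By (13),

$$\Gamma_T\le C\,E\sqrt{k_TN/n}\le C\sqrt{k_T\rho_T}.$$

For the converse, take $r=\rho_T$ in (14), and let the $\chi_j$ be the indicators of $k_T-1$ equal slabs of the cube. Together with the constants, these errors span a linear space of dimension $k_T$. The local size is therefore at most $k_T$.

*Part (b), sufficiency.* Each $\delta_g$ is a polynomial of fixed degree with bounded coefficients, plus a function with Hölder norm at most $Cb^s$ in $u$. The unit Hölder ball has logarithmic covering numbers $O(r^{-d/s})$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\{\delta_g\}$ contains an $r$-net $\mathcal N(r)$ with

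$$H(r):=\log(2|\mathcal N(r)|)\le C\{\log(1/r)+b^dr^{-d/s}\},\qquad r\le\tfrac12.$$

For $M$ functions bounded by $\|K\|_\infty$ and satisfying $n\int\psi^2\le V$,

$$E\max|\Pi_n\psi-E\Pi_n\psi|\le C\{\sqrt{V\log2M}+\log2M\}.\tag{15}$$

This follows from the bound $\log E\exp\{\lambda(\Pi_n\psi-E\Pi_n\psi)\}\le\lambda^2V$, valid for $|\lambda|\le1/\|K\|_\infty$.

Fix $\eta\in(0,1)$ and let $r_i=2^i\eta/\sqrt n$. Stop at the first $r_I\ge\rho_T$, where the net is $\{0\}$. Link each element of $\mathcal N(r_i)$ to a nearest element of $\mathcal N(r_{i+1})$. The corresponding differences of the functions $\psi_\delta$ have zero integral and $V\le Cnr_i$.

At the finest level, the approximation error is dominated by $K(u)1(|v-\delta(u)|\le r_0)$ for some $\delta\in\mathcal N(r_0)$. The Poisson sum of this function has mean $2\eta\sqrt n$, and $V\le Cnr_0$. Applying (15) at every level gives

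$$\Gamma_T\le2\eta+C\sum_{i=0}^I\Big\{\sqrt{r_iH(r_i)}+\frac{r_iH(r_i)}\eta\Big\}.$$

It suffices to show that $\sum_i\sqrt{r_iH(r_i)}\to0$. The logarithmic part of $H$ contributes $O(\sqrt{\rho_T\log(1/\rho_T)})=o(1)$. The other part contributes at most $C_\eta\{b^dn^{(d-s)/(2s)}\}^{1/2}$ if $s<d$, and $O(b^{d/2}\log n)=o(1)$ if $s\ge d$. Letting $\eta\downarrow0$ proves sufficiency.

*Part (b), necessity.* Suppose that $b^dn^{(d-s)/(2s)}\ge c$ along a subsequence. Take $r=n^{-1/2}$ and $M=\lfloor c_1br^{-1/s}\rfloor$ for a small constant $c_1>0$. Along the subsequence, $M\to\infty$ and $M^dr$ is bounded away from zero.

Divide the cube into $k=M^d$ equal subcubes. Let $\chi_j$ be rescaled copies of a smooth bump supported in their interiors. The errors used in (14) have supremum at most $r\le\rho_T$. In the original coordinates, their Hölder norm is at most $Cr(M/b)^s\le Cc_1^s$, which is at most $L$ for small $c_1$. They have zero drift, and (14) shows that $\Gamma_T\not\to0$.

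If $b\asymp T^{-1/(d+4)}$, then $b\asymp n^{-1/4}$. The condition in (6) becomes $(d-s)/(2s)<d/4$, that is, $s>2d/(d+2)$.

*Part (c).* Suppose that $\rho_T\le A/\sqrt n$, and put $\rho=(A+1)/\sqrt n$. The restriction of $\Pi_n$ to $\{|u|\le1,\ |v|\le\rho\}$ consists of $N$ independent uniform points, where $N$ is Poisson with $EN\asymp\sqrt n$.

Let $\mathcal R(j)=E\sup_g|\sum_{i\le j}\sigma_iK(U_i)\delta_g(U_i)|$. This sequence is nondecreasing and subadditive. Since $N\ge EN/2$ with probability tending to one,

$$E\mathcal R(N)\asymp\mathcal R_T:=\mathcal R(\lceil\sqrt n\rceil).$$

Averaging $\psi_\delta(u,v)$ over $|v|\le\rho$ gives $K(u)\delta(u)/(2\rho)$. Jensen's inequality and (13) therefore give $\Gamma_T\ge c\mathcal R_T$.

For the reverse direction, fix $\eta\in(0,1)$. Choose nondecreasing ramps $\lambda_-(z)\le1(z\ge0)\le\lambda_+(z)$ that have Lipschitz constant $\sqrt n/\eta$ and agree with the indicator for $|z|>\eta/\sqrt n$. Put

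$$\psi^\pm_\delta(u,v)=K(u)\{\lambda_\pm(\delta(u)-v)-\lambda_\pm(-v)\},\qquad \psi^0(u,v)=K(u)1(|v|\le\eta/\sqrt n).$$

Then $\psi_\delta^--\psi^0\le\psi_\delta\le\psi_\delta^++\psi^0$, and $E\Pi_n\psi^0=2\eta\sqrt n$.

The functions $\psi^\pm_{\delta_g}$ have integral $\int K\delta_g=0$ and vanish for $|v|>\rho$. At each $(u,v)$, they are $(\sqrt n/\eta)$-Lipschitz functions of $K(u)\delta_g(u)$ that fix zero. By (13) and the contraction principle,

$$\Gamma_T\le2\eta+C\mathcal R_T/\eta.$$

If $\mathcal R_T\to0$, letting $T\to\infty$ and then $\eta\downarrow0$ gives $\Gamma_T\to0$. ∎
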